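\documentclass[10pt,compsoc]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\Js}{J_{sys}}
\newcommand{\Jo}{J^*_{sys}}
\newcommand{\ex}{\mathrm{ex}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{The Worst-Case Core of Single-Commodity Routing Games: Beyond Parallel Links}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{
\begin{abstract}
We study the coalitional routing game of Blocq and Orda, in which agents with a common source and destination split their traffic and a coalition that leaves an agreement pays its maximin cost. For additive objectives, they proved that sharing the system optimum in proportion to demand lies in the {\em core} when the network consists of parallel links with smooth, convex, increasing costs. We prove this for {\em every} directed network and {\em all} continuous nondecreasing costs.

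We then determine the whole core of series-parallel networks with finite, smooth, convex, strictly increasing costs. The maximin cost is concave in the coalition's demand, and the core is the base polytope of the resulting submodular function. On these networks the {\em nucleolus} variant of Blocq and Orda is unique and system-optimal for arbitrary demands, even if the costs are merely finite, continuous and nondecreasing. On every other topology without redundant links, concavity, the description of the core and the optimality of the nucleolus all fail for some costs and demands.
\end{abstract}}

\maketitle
\IEEEdisplaynontitleabstractindextext

\section{Introduction}
Agents that route their traffic selfishly usually drive a network to an inefficient operating point \cite{ORS,RT}. If they can sign an agreement, they may aim for the system optimum instead. Such an agreement lasts only if no group of agents does better on its own, that is, if it lies in the {\em core} of a suitable coalitional game.

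Blocq and Orda \cite{BO} formulated this game from a worst-case point of view. When a coalition leaves, the remaining agents route their traffic so as to hurt it most, and the coalition then responds optimally. Costs cannot be transferred between agents. For bottleneck objectives, \cite{BO} treats general networks. For additive objectives, such as delay, it treats parallel links with convex, differentiable, strictly increasing costs. Its main result in that setting is that the {\em Proportional Cost Allocation} (PCA), which gives each agent a proportional share of the optimal flow, lies in the core. It also shows that other optimal allocations may lie outside the core, and that for equal demands the PCA coincides with a variant of the nucleolus \cite{Schmeidler}.

The proof in \cite{BO} has two steps. The first shows that the malicious agents behave like selfish nonatomic traffic, a phenomenon found for affine parallel links by Chakrabarty, Karande and Sangwan \cite{CKS}. The second applies a theorem of Wan \cite{Wan} on a coalition that shares parallel links with such traffic. This route does not extend to general networks, where a malicious agent can do more harm than selfish traffic \cite{CKS}. Even on parallel links, it does not tell which optimal allocations other than the PCA are stable.

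Threats have also been used to sustain optimal routing in repeated games. La and Anantharam \cite{LA} do so for parallel links and, under additional conditions, for general networks with one source and destination. Geffner, Karpas and Tennenholtz \cite{GKT} consider competing planners in Pigou's network. These studies concern deviations by a single agent. Worst-case coalition values are considered in \cite{BPJ} for unsplittable congestion games with transferable utility. For the additive game of \cite{BO}, we know of no earlier result on the core beyond parallel links.

\subsection*{Our Contribution}
We keep the game of \cite{BO}, with additive objectives and a common source and destination. Our first result, Theorem \ref{thm:pca}, is that the PCA lies in the core on every directed network with continuous nondecreasing costs. The proof does not need the maximin strategy. One threat deters all coalitions: each remaining agent falls back to its proportional share of a Wardrop flow. The theorem also covers costs that become infinite, such as $M/M/1$ delays, provided that the optimal cost is finite. All our other results assume finite link costs. Among them, the equality of the PCA and the nucleolus for equal demands extends to every network.

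Our second result, Theorem \ref{thm:core}, describes the entire core of a series-parallel network with convex, continuously differentiable, strictly increasing costs. The core consists of all divisions of the optimal cost that charge no coalition more than its maximin cost. Each such division is attained by routing alone, without side payments. The vertices of the core are explicit, and for $N$ agents membership reduces to $N-1$ inequalities. Without convexity, we still obtain that the nucleolus of a series-parallel network is unique and system-optimal for arbitrary demands. These results go beyond \cite{BO} already for parallel links.

Finally, we show that the restrictions on the network are needed. On every topology without redundant links that is not series-parallel, the description of the core and the optimality of the nucleolus fail for some instance (Theorem \ref{thm:converse}). If the agents have different destinations, the core may be empty, even with side payments.

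\section{Model and Game Theoretic Formulations}
\subsection{Model}
The network is a finite directed graph $G$ with link set $E$, source $o$ and destination $d$. Parallel links are allowed. Let $\cP\neq\emptyset$ be the set of simple paths from $o$ to $d$. We assume that $G$ has no redundant parts, i.e., every link and node lies on some path in $\cP$.

The users form a set $\cN=\{1,\ldots,N\}$, $N\ge2$, and user $i$ has demand $r^i>0$. A {\em coalition} is a nonempty set $S\subseteq\cN$, and it is {\em proper} if $S\neq\cN$. We write $r^S=\sum_{i\in S}r^i$ and $R=r^{\cN}$. The users are {\em symmetrical} if all demands are equal.

Let $F(s)\subset\mathbb{R}^E$ be the set of link flows obtained by splitting a demand $s\geq 0$ over $\cP$. It is a polytope, and $F(s)+F(t)=F(s+t)$. A {\em flow profile} assigns a flow $f^i\in F(r^i)$ to each user, and its total flow is $f=\sum_i f^i$. Inequalities between flows are meant link by link.

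\subsection{Cost functions}
Link $e$ has a cost per unit of flow $T_e:[0,\infty)\to[0,\infty)$. We call the costs
\begin{itemize}
\item {\em monotone} if each $T_e$ is continuous and nondecreasing;
\item {\em regular} if each $T_e$ is strictly increasing, convex and continuously differentiable.
\end{itemize}
Regular costs are the finite-valued costs of the additive model in \cite{BO}. Put $T(f)=(T_e(f_e))_{e\in E}$. The costs of user $i$ and of the system are
\[
J^i=\ip{f^i}{T(f)},\qquad \Js(f)=\ip{f}{T(f)}.
\]
A vector $\bJ=(J^i)_{i\in\cN}$ is {\em feasible} if it arises from a flow profile. For any vector $\bJ$ we write $J^S=\sum_{i\in S}J^i$.

\subsection{System optimization}
Let $\Jo$ be the minimum of $\Js$ over $F(R)$, and let $f^*$ attain it. The profile $f^i=\frac{r^i}{R}f^*$ yields the PCA, namely $J^i=\frac{r^i}{R}\Jo$.

\subsection{Nonatomic users}
Let $L(f)=\min_{p\in\cP}\sum_{e\in p}T_e(f_e)$. Every $y\in F(m)$ satisfies
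\begin{equation}\label{eq:short}
\ip{y}{T(f)}\ge mL(f).
\end{equation}
We say that $y$ {\em behaves nonatomically} at $f$ if equality holds, i.e., if $y$ uses only cheapest paths. A {\em Wardrop flow} is a flow $w\in F(R)$ that behaves nonatomically at $w$. Equivalently,
\begin{equation}\label{eq:vi}
\ip{f-w}{T(w)}\ge0\quad\text{for all } f\in F(R).
\end{equation}
For monotone costs, the Wardrop flows are the minimizers over $F(R)$ of the convex function $\sum_e\int_0^{f_e}T_e(t)\,dt$ \cite{BMW}. Hence one exists, and it is unique for regular costs.

\subsection{Coalitional game}
The game, its core and its nucleolus are defined as in \cite{BO}. A coalition that sends $x$ while the other users send $y$ pays $\Phi(x,y)=\ip{x}{T(x+y)}$. The {\em maximin cost} of a coalition with demand $s$ is
\[
v(s)=\max_{y\in F(R-s)}\ \min_{x\in F(s)}\Phi(x,y).
\]
Thus $v(0)=0$ and $v(R)=\Jo$. We call $(x,y)$ a {\em maximin profile} for $s$ if $y$ attains the maximum and $x$ is a best response to $y$.

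The outcome set $V(S)$ consists of the vectors $(\ip{x^i}{T(x+y)})_{i\in S}$, where $(x,y)$ is a maximin profile for $r^S$ and $x=\sum_{i\in S}x^i$ with $x^i\in F(r^i)$. In particular, $V(\cN)$ is the set of system-optimal feasible cost vectors.

\begin{definition}
A coalition $S$ {\em blocks} $\bJ$ if some $\bar{\bJ}\in V(S)$ has $\bar J^i<J^i$ for all $i\in S$. The {\em core} is the set of vectors in $V(\cN)$ that no coalition blocks.
\end{definition}

\begin{definition}
The {\em excess} of a proper coalition $S$ is $\ex_S(\bJ)=(J^S-v(r^S))/r^S$. Let $\ex^*(\bJ)$ list these excesses in nonincreasing order. The {\em Routing Game Nucleolus} (RGN) is the set of feasible vectors that minimize $\ex^*$ lexicographically among all feasible vectors.
\end{definition}

We shall compare the core with the polytope
\[
\cB=\{\bJ\in\mathbb{R}^N : J^{\cN}=\Jo,\ J^S\le v(r^S)\ \forall S\subseteq\cN\},
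\]
which would be the core if side payments were allowed. Its points need not be feasible. Since the entries of any vector in $V(S)$ sum to $v(r^S)$,
\begin{equation}\label{eq:obs}
\text{every feasible vector in $\cB$ lies in the core.}
\end{equation}

\section{General Networks}
\subsection{Maximin cost}
Any fixed strategy of the users outside a coalition gives a lower bound on its maximin cost. We show that against a scaled Wardrop flow, a coalition always pays at least the system's average cost per unit. The underlying inequality is the easy direction of Minty's lemma for monotone operators \cite{Minty}.

\begin{lemma}\label{lem:threat}
Consider a network with monotone costs and a Wardrop flow $w$. Let $0<s<R$, $\sigma=s/R$ and $y=(1-\sigma)w$. For every $x\in F(s)$,
\begin{equation}\label{eq:threat}
\Phi(x,y)\ge\sigma\Js(x+y)\ge\sigma\Jo .
\end{equation}
If $w$ is not system-optimal, then $\Phi(x,y)>\sigma\Jo$.
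\end{lemma}
\begin{proof}
Let $f=x+y\in F(R)$. Then $x=\sigma f+(1-\sigma)(f-w)$, and so
\begin{align*}
\Phi(x,y)=\sigma\Js(f)&+(1-\sigma)\ip{f-w}{T(f)-T(w)}\\
&+(1-\sigma)\ip{f-w}{T(w)}.
\end{align*}
The second term is nonnegative link by link, as $T_e$ is nondecreasing. The third is nonnegative by (\ref{eq:vi}). This proves (\ref{eq:threat}).

If $\Phi(x,y)=\sigma\Jo$, then $f$ is optimal and both terms vanish. The second gives $T(f)=T(w)$, and the third then gives $\Js(w)=\Js(f)=\Jo$.
\end{proof}

The next lemma extends \cite[Lemma 4.3]{BO}, which rests on Wan's theorem for parallel links \cite{Wan}.

\begin{lemma}\label{lem:avg}
Consider a network with monotone costs. The average maximin cost $v(s)/s$ is nonincreasing on $(0,R]$.
\end{lemma}
\begin{proof}
Let $0<s<t\le R$, and let $y\in F(R-t)$ attain the maximum in $v(t)$. The network with the monotone costs $T_e(y_e+\cdot)$ and total demand $t$ has optimal system cost $v(t)$. Lemma \ref{lem:threat}, applied to that network, gives $z\in F(t-s)$ such that $\Phi(x,y+z)\ge\frac st v(t)$ for all $x\in F(s)$. Since $y+z\in F(R-s)$, we obtain $v(s)\ge\frac st v(t)$.
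\end{proof}

\subsection{The core}
We can now remove the restrictions on topology, convexity and smoothness from \cite[Theorem 4.2]{BO}.

\begin{theorem}\label{thm:pca}
Consider any network with a common source and destination, monotone costs and arbitrary demands. The PCA lies in $\cB$ and in the core. If some Wardrop flow is not system-optimal, then every proper coalition pays strictly less at the PCA than its maximin cost.
\end{theorem}
\begin{proof}
A proper coalition $S$ pays $\frac{r^S}{R}\Jo$ at the PCA. By Lemma \ref{lem:threat},
\[
\frac{r^S}{R}\Jo\le\min_{x\in F(r^S)}\Phi\Big(x,\frac{R-r^S}{R}w\Big)\le v(r^S),
\]
and the first inequality is strict if $w$ is not optimal. Hence the PCA lies in $\cB$. It is feasible, so (\ref{eq:obs}) applies.
\end{proof}

Thus, a mediator can give each user $i$ two flows: $\frac{r^i}{R}f^*$ for use under the agreement, and $\frac{r^i}{R}w$ for use if anyone leaves. The user need not know who left. Appendix \ref{app:inf} shows that the PCA remains in the core when link costs may be infinite, as long as $\Jo$ is finite. Appendix \ref{app:multi} shows that the common destination cannot be dispensed with.

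\subsection{The Routing Game Nucleolus}
With Lemma \ref{lem:avg} available, the argument of \cite[Theorem 4.3]{BO} carries over to all networks.

\begin{theorem}\label{thm:sym}
Consider a network with monotone costs and symmetrical users. The RGN consists of the PCA alone.
\end{theorem}
\begin{proof}
At the PCA, $\ex_S=\Jo/R-v(r^S)/r^S$. By Lemma \ref{lem:avg}, every coalition $\cN\setminus\{i\}$ attains the largest excess. Let $\bJ$ be a feasible vector whose largest excess is at most that of the PCA. Then $J^{\cN\setminus\{i\}}\le\frac{N-1}{N}\Jo$ for all $i$. Since $J^{\cN}\ge\Jo$, it follows that $J^i\ge\Jo/N$ for all $i$. The two families of inequalities together force $J^i=\Jo/N$ for all $i$.
\end{proof}

\section{Series-Parallel Networks}
A network is {\em series-parallel} if it is a single link from $o$ to $d$, or is obtained by joining two series-parallel networks in series or in parallel. Such a network is acyclic, so by flow decomposition,
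\begin{equation}\label{eq:diff}
x\in F(s),\ f\in F(t),\ x\le f\ \Rightarrow\ f-x\in F(t-s).
\end{equation}

\subsection{Maximin flow profile}
We begin with two properties of the topology. Properties of this kind are standard (see, e.g., \cite{Milchtaich,Swamy,BFH}), and we include the short proof.

\begin{lemma}\label{lem:sp}
Consider a series-parallel network.\\
\textbf{(1)} If $g\in F(t)$, $h\in F(s)$ and $s\le t$, then some $z\in F(t-s)$ satisfies $z_e\le\max\{g_e-h_e,0\}$ for all $e$.\\
\textbf{(2)} If $x\in F(s)$, $s>0$ and $p\in\cP$, then some $q\in\cP$ has $x_e>0$ on all its links and contains every link of $p$ with $x_e>0$.
\end{lemma}
\begin{proof}
We use induction on the construction of the network. Both claims are clear for one link. For a series composition, concatenate the flows or paths found in the two parts. Now consider a parallel composition.

For (1), let $g$ and $h$ send $t_k$ and $s_k$ units through part $k\in\{1,2\}$. Take the flow given by induction in each part with $t_k\ge s_k$, and the zero flow otherwise. Their sum obeys the bounds and carries at least $t-s$ units. Scale it down to $t-s$ units.

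For (2), if $x$ uses the part that contains $p$, apply induction there. Otherwise $x$ vanishes on $p$, and any path used by $x$ will do.
\end{proof}

For $f\in F(R)$ and $0\le s\le R$, define
\[
U_f(s)=\max\{\ip{x}{T(f)} : x\in F(s),\ x\le f\}.
\]
We call a maximizer a {\em costliest part} of $f$ of size $s$. The next lemma says that, whatever the other users do, a coalition can fit its traffic underneath $f$. For the Wardrop flow on parallel links, this idea appears in \cite[Lemma 3.1]{CKS}.

\begin{lemma}\label{lem:upper}
Consider a series-parallel network with monotone costs. For all $f\in F(R)$ and $0\le s\le R$,
\[
v(s)\le U_f(s)\le\Js(f)-(R-s)L(f).
\]
\end{lemma}
\begin{proof}
Given $y\in F(R-s)$, Lemma \ref{lem:sp}(1) provides $x\in F(s)$ such that $x_e+y_e\le f_e$ whenever $x_e>0$. Hence $x\le f$ and $\Phi(x,y)\le\ip{x}{T(f)}\le U_f(s)$, which proves the first inequality. For the second, let $x$ be a costliest part of size $s$. By (\ref{eq:diff}) and (\ref{eq:short}), $\ip{f-x}{T(f)}\ge(R-s)L(f)$.
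\end{proof}

For regular costs, the best of these upper bounds is exact. The first part of the following theorem extends \cite[Theorem 4.1]{BO}.

\begin{theorem}\label{thm:maximin}
Consider a series-parallel network with regular costs.\\
\textbf{(1)} At every maximin profile $(x,y)$ for $0<s<R$, the flow $y$ behaves nonatomically at $x+y$.\\
\textbf{(2)} For $0\le s\le R$,
\begin{equation}\label{eq:formula}
v(s)=\min_{f\in F(R)}\big\{\Js(f)-(R-s)L(f)\big\}.
\end{equation}
In particular, $v$ is concave.
\end{theorem}
\begin{proof}
(1) Let $f=x+y$, $c=T(f)$ and $\mu_e=x_eT_e'(f_e)$. For a path $p$, write $c(p)$ and $\mu(p)$ for the sums over its links. Regularity gives $T_e'(t)>0$ for $t>0$. Thus $\mu_e>0$ exactly when $x_e>0$.

We first derive an optimality condition for $y$, by Danskin's envelope argument \cite{Danskin}. The function $t\mapsto tT_e(t+y_e)$ has a strictly increasing derivative, so $x$ is the unique best response to $y$. Fix $y'\in F(R-s)$. For $0<\tau\le1$ let $y_\tau=y+\tau(y'-y)$, and let $x_\tau$ be a best response to $y_\tau$. By compactness, continuity and uniqueness, $x_\tau\to x$ as $\tau\to0$. Moreover,
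\[
\Phi(x_\tau,y_\tau)\le v(s)=\Phi(x,y)\le\Phi(x_\tau,y).
\]
Divide $\Phi(x_\tau,y_\tau)-\Phi(x_\tau,y)\le0$ by $\tau$ and let $\tau\to0$. The mean value theorem and the continuity of $T'_e$ give $\ip{\mu}{y'-y}\le0$. Consequently, every path $p$ used in a decomposition of $y$ satisfies
\begin{equation}\label{eq:mu}
\mu(p)\ge\mu(p')\quad\text{for all }p'\in\cP.
\end{equation}

Fix such a path $p$, and take $q$ from Lemma \ref{lem:sp}(2). The path $q$ contains all links of $p$ with $\mu_e>0$, and $\mu$ is positive on all of $q$. A link of $q$ outside $p$ would therefore give $\mu(q)>\mu(p)$, contrary to (\ref{eq:mu}). So $q=p$, and $x$ is positive on all of $p$.

By (\ref{eq:diff}), the coalition can move a small amount of flow from $p$ to any $p'\in\cP$. As $x$ is a best response,
\[
c(p)+\mu(p)\le c(p')+\mu(p').
\]
Together with (\ref{eq:mu}) this yields $c(p)\le c(p')$. Thus $y$ uses only cheapest paths.

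(2) By Lemma \ref{lem:upper}, it suffices to find one $f$ with $v(s)=\Js(f)-(R-s)L(f)$. For $0<s<R$, part (1) shows that $f=x+y$ has this property. For $s=0$ take the Wardrop flow, and for $s=R$ take $f^*$. Finally, a minimum of affine functions of $s$ is concave.
\end{proof}

\subsection{The core}
We use a classical fact. Let $u$ be concave on $[0,r^S]$ with $u(0)=0$, so that $A\mapsto u(r^A)$ is submodular on the subsets of $S$. For an ordering of $S$, let $S_k$ be the set of its first $k$ users. The corresponding {\em marginal vector} of $u$ charges the $k$th user $u(r^{S_k})-u(r^{S_{k-1}})$. By the theorem of Edmonds and Shapley \cite{Edmonds,Shapley}, the base polytope
\[
\{\bJ\in\mathbb{R}^S: J^S=u(r^S),\ J^A\le u(r^A)\ \forall A\subseteq S\}
\]
is the convex hull of the marginal vectors.

The next lemma allows routing to take the place of side payments. Its first step is a form of the greedy property of series-parallel minimum-cost flows \cite{BBT}.

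\begin{lemma}\label{lem:split}
Consider a series-parallel network with monotone costs, a flow $f\in F(R)$, a coalition $S$ and a costliest part $x$ of $f$ of size $r^S$. Suppose that $\bJ\in\mathbb{R}^S$ satisfies $J^S=U_f(r^S)$ and $J^A\le U_f(r^A)$ for all $A\subseteq S$. Then $x=\sum_{i\in S}x^i$ for some flows $x^i\in F(r^i)$ with $\ip{x^i}{T(f)}=J^i$.
\end{lemma}
\begin{proof}
We claim that a costliest part $g$ of size $t$ contains a costliest part of any size $s\le t$. Let $h$ be any costliest part of size $s$, and take $z$ from Lemma \ref{lem:sp}(1). Then $g-z\in F(s)$ and $h+z\in F(t)$, and both flows are at most $f$. Their costs under $T(f)$ are thus at most $U_f(s)$ and $U_f(t)$. These costs sum to $\ip{g+h}{T(f)}=U_f(s)+U_f(t)$, so both bounds are tight. Hence $g-z\le g$ is the required part.

Fix an ordering of $S$. Applying the claim repeatedly, we obtain costliest parts
\[
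0=g^0\le g^1\le\dots\le g^{|S|}=x,
\]
where $g^k$ has size $r^{S_k}$. By (\ref{eq:diff}), we may assign $g^k-g^{k-1}$ to the $k$th user. This split of $x$ realizes the marginal vector of $U_f$ for the ordering.

The splits of $x$ form a convex set, and since $f$ is fixed, the users' costs are linear in the split. So every convex combination of marginal vectors is realized. The function $U_f$ vanishes at $0$. It is concave, because a convex combination of flows below $f$ is again below $f$. By the Edmonds--Shapley theorem, $\bJ$ is a convex combination of its marginal vectors.
\end{proof}

\begin{theorem}\label{thm:core}
Consider a series-parallel network and arbitrary demands.\\
\textbf{(1)} For monotone costs, every vector in $\cB$ is feasible and lies in the core.\\
\textbf{(2)} For regular costs, the core is equal to $\cB$, and it is the convex hull of the marginal vectors of $v$.
\end{theorem}
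\begin{proof}
(1) Let $\bJ\in\cB$. Then $J^{\cN}=U_{f^*}(R)$, and Lemma \ref{lem:upper} gives $J^A\le v(r^A)\le U_{f^*}(r^A)$ for all $A$. By Lemma \ref{lem:split} with $S=\cN$ and $x=f=f^*$, the vector $\bJ$ is feasible. Now apply (\ref{eq:obs}).

(2) Let $\bJ\in V(\cN)\setminus\cB$. We must find a coalition that blocks it. Choose an inclusion-minimal $S$ with $J^S>v(r^S)$. This is a proper coalition. Put
\[
\bar J^i=J^i-\frac{J^S-v(r^S)}{|S|}<J^i,\qquad i\in S.
\]
Then $\bar J^S=v(r^S)$, and by minimality $\bar J^A\le v(r^A)$ for all $A\subseteq S$.

Let $(x,y)$ be a maximin profile for $r^S$, and let $f=x+y$. By Theorem \ref{thm:maximin}(1),
\[
v(r^S)=\ip{x}{T(f)}=\Js(f)-(R-r^S)L(f).
\]
Lemma \ref{lem:upper} now shows that $x$ is a costliest part of $f$, that $\bar J^S=U_f(r^S)$, and that $\bar J^A\le U_f(r^A)$ for all $A\subseteq S$. By Lemma \ref{lem:split}, $\bar{\bJ}\in V(S)$, so $S$ blocks $\bJ$.

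Hence the core equals $\cB$. The last assertion follows from the concavity of $v$ and the Edmonds--Shapley theorem.
\end{proof}

Although $\cB$ is defined by exponentially many inequalities, few of them need to be checked for a given vector.

\begin{corollary}\label{cor:test}
Consider a series-parallel network with regular costs.\\
\textbf{(1)} Let $\bJ\in\mathbb{R}^N$ satisfy $J^{\cN}=\Jo$, and order the users by nonincreasing $J^i/r^i$. Then $\bJ$ lies in the core if and only if $J^{S_k}\le v(r^{S_k})$ for $k=1,\ldots,N-1$.\\
\textbf{(2)} If the Wardrop flow is system-optimal, the core consists of the PCA alone. Otherwise it has dimension $N-1$.
\end{corollary}
\begin{proof}
(1) Necessity follows from Theorem \ref{thm:core}. Conversely, let $\ell$ be the piecewise linear function through the points $(r^{S_k},J^{S_k})$, $0\le k\le N$. By the ordering, $\ell(s)$ is the maximum of $\sum_i\lambda_iJ^i$ over all $\lambda\in[0,1]^N$ with $\sum_i\lambda_ir^i=s$. So $J^S\le\ell(r^S)$ for all $S$. Since $v$ is concave and $\ell\le v$ at these $N+1$ points, $\ell\le v$ on $[0,R]$. Thus $\bJ\in\cB$.

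(2) If $w$ is optimal, taking $f=w$ in (\ref{eq:formula}) gives $v(r^i)\le\frac{r^i}{R}\Jo$ for all $i$, which leaves only the PCA in $\cB$. Otherwise, by Theorem \ref{thm:pca}, the PCA satisfies the inequality of every proper coalition strictly.
\end{proof}

In this setting, then, a mediator has a choice among stable agreements exactly when selfish nonatomic routing is inefficient.

\subsection{The Routing Game Nucleolus}
For parallel links, \cite[Proposition 4.2]{BO} states that the RGN lies in the core, and its proof shows that no proper coalition blocks it. An example in \cite{BO} shows that the RGN may differ from the PCA when demands are unequal. We prove uniqueness and system optimality for all demands, and for regular costs we determine when the two coincide. Let $r_{\min}=\min_i r^i$.

\begin{theorem}\label{thm:rgn}
Consider a series-parallel network and arbitrary demands.\\
\textbf{(1)} For monotone costs, the RGN is a single vector. It is system-optimal and lies in the core.\\
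\textbf{(2)} For regular costs, with Wardrop flow $w$, the RGN equals the PCA if and only if the users are symmetrical or $v(R-r_{\min})=(R-r_{\min})L(w)$.
\end{theorem}
\begin{proof}
(1) The set $\cB$ is compact and convex, and it is nonempty by Theorem \ref{thm:pca}. The entries of $\ex^*$ are continuous, so minimizing them one after another gives a lexicographic minimizer $\nu$ over $\cB$.

As for the classical nucleolus \cite{Schmeidler}, this minimizer is unique. Indeed, let $\nu'$ be another one. For each $k$, the sum of the $k$ largest excesses is a convex function, so at $(\nu+\nu')/2$ it is at most its common value at $\nu$ and $\nu'$. Hence the midpoint is lexicographically no worse, and so it has the same $\ex^*$. The unsorted excess vectors of $\nu$ and $\nu'$, and their average, then have the same Euclidean norm. They must be equal, and the singleton coalitions give $\nu=\nu'$.

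By Theorem \ref{thm:core}(1), $\nu$ is feasible and lies in the core. Let $\bJ\ne\nu$ be feasible. Put $\eta=(J^{\cN}-\Jo)/R\ge0$ and $\tilde J^i=J^i-\eta r^i$. Then $\tilde J^{\cN}=\Jo$, and each excess of $\bJ$ is larger by $\eta$ than that of $\tilde{\bJ}$. If $\tilde{\bJ}\notin\cB$, then $\bJ$ has a positive excess, while $\nu$ has none. If $\tilde{\bJ}\in\cB$, then in the lexicographic order
\[
\ex^*(\nu)\preceq\ex^*(\tilde{\bJ})\preceq\ex^*(\bJ).
\]
The first relation is strict if $\eta=0$, and the second is strict if $\eta>0$. Thus the RGN is $\{\nu\}$.

(2) Let $a(s)=v(s)/s$ and $\Gamma(f)=\Js(f)-RL(f)$. Then $\Gamma\ge0$ on $F(R)$, with equality only at $w$. By (\ref{eq:formula}),
\begin{equation}\label{eq:a}
a(s)=\min_{f\in F(R)}\{L(f)+\Gamma(f)/s\}\le L(w).
\end{equation}
Let $t=R-r_{\min}$, the largest demand of a proper coalition. Symmetrical users are covered by Theorem \ref{thm:sym}, so assume that the demands are not all equal.

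Suppose that $a(t)=L(w)$. By Lemma \ref{lem:avg} and (\ref{eq:a}), $a$ is constant on $(0,t]$, so all excesses at the PCA are equal. Any other vector in $\cB$ charges some user more, and therefore has a larger maximal excess. Hence $\nu$ is the PCA.

Suppose that $a(t)<L(w)$. Let $0<s<t$, and let $f$ attain the minimum in (\ref{eq:a}) for $s$. If $f=w$, then $a(s)=L(w)>a(t)$. Otherwise $a(s)>L(f)+\Gamma(f)/t\ge a(t)$. So the largest excess at the PCA is attained only by the coalitions $\cN\setminus\{i\}$ with $r^i=r_{\min}$. Add $\delta>0$ to the cost of each such user $i$, and subtract the total added from one larger user. For small $\delta$ the largest excess strictly decreases. The new vector is then in $\cB$, so $\nu$ is not the PCA.
\end{proof}

The last condition in part (2) says that no proper coalition can guarantee itself less than the Wardrop cost per unit. Outside that case, the symmetry assumed in \cite[Theorem 4.3]{BO} is necessary.

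\subsection{The role of the topology}
Unlike Theorem \ref{thm:pca}, the results of this section characterize the networks on which they hold.

\begin{theorem}\label{thm:converse}
For a network $G$ in which every link lies on a path in $\cP$, the following are equivalent. Statements (2)--(5) are meant for all regular costs and all sets of users and demands.
\begin{enumerate}
\item[(1)] $G$ is series-parallel.
\item[(2)] At every maximin profile of a proper coalition, the users outside it behave nonatomically.
\item[(3)] The maximin cost $v$ is concave.
\item[(4)] The core is equal to $\cB$.
\item[(5)] The RGN is system-optimal.
\end{enumerate}
\end{theorem}

Theorems \ref{thm:maximin}, \ref{thm:core} and \ref{thm:rgn} show that (1) implies the other statements. Appendix \ref{app:converse} constructs, on any other network, a single instance in which (2)--(5) all fail.

\section{Conclusions}
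For users with a common source and destination, the stability of the proportional system optimum requires only continuous nondecreasing link costs. The threat of returning to the Wardrop flow sustains it on every topology. The finer structure of the game does depend on the topology. With regular costs, series-parallel networks are exactly those on which malicious users always act as nonatomic ones, the core always equals the core with side payments, and the nucleolus is always system-optimal.

A mediator can therefore propose the PCA on any such single-commodity network. On a series-parallel network, it can also propose the min-max fair nucleolus with no loss of efficiency. It remains open to describe the whole core on other topologies, and to find conditions under which it is nonempty for users with different destinations.

\appendices

\section{Link costs that may be infinite}\label{app:inf}
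Let each $T_e:[0,\infty)\to[0,\infty]$ be continuous and nondecreasing. Use the convention $0\cdot\infty=0$, read the maximum in the definition of $v$ as a supremum, and assume that $\Jo<\infty$. An optimal flow $f^*$ exists by lower semicontinuity. We show that the PCA still lies in the core.

Let $n$ be the number of nodes, $M=\max\{T_e(f_e^*):f_e^*>0\}<\infty$ and $K>nM$. Let $w$ be a Wardrop flow for the monotone costs $\min\{T_e,K\}$. Let $\pi(u)$ be the distance from $o$ to node $u$ under the lengths $\min\{T_e(w_e),K\}$.

For $0\le\theta<\pi(d)$, let $X=\{u:\pi(u)\le\theta\}$. The paths used by $w$ are shortest paths, so each leaves $X$ exactly once. On the links leaving $X$, therefore, $w$ sends $R$ in total, while $f^*$ sends at least $R$. One of these links must have $f^*_e>0$ and $w_e\le f^*_e$, and so has length at most $M$. Hence some node $u$ has $\theta<\pi(u)\le\theta+M$. Starting from $\theta=0$ and iterating, we get $\pi(d)\le nM<K$.

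It follows that $T_e(w_e)<K$ on every link used by $w$. Raising the truncation level thus lengthens only unused links, and $w$ is a Wardrop flow for $\min\{T_e,K'\}$ for all $K'\ge K$. Apply the first inequality of (\ref{eq:threat}) to these costs and let $K'\to\infty$. For the original costs, this gives
\[
\Phi\big(x,(1-\tfrac sR)w\big)\ge\tfrac sR\Js\big(x+(1-\tfrac sR)w\big)\ge\tfrac sR\Jo
\]
for all $0<s<R$ and $x\in F(s)$. So $v(r^S)\ge\frac{r^S}{R}\Jo$ for every $S$, and no coalition blocks the PCA.

\section{Proof of Theorem \ref{thm:converse}}\label{app:converse}
\begin{proof}
Suppose that $G$ is not series-parallel. We use the following result of Chen, Diao and Hu \cite{CDH}, in the form stated in \cite[proof of Corollary 4.2]{CS}. Such a network, with every link on a path in $\cP$, contains
\begin{itemize}
\item a path $P_1\in\cP$ that visits distinct nodes $a,u,u',b$ in this order;
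\item node-disjoint paths $P_2$ from $a$ to $u'$ and $P_3$ from $u$ to $b$, which meet $P_1$ only at their endpoints.
\end{itemize}
Choose links $e_1$ and $e_2$ of $P_1$, the first between $a$ and $u$ and the second between $u'$ and $b$. The subgraph $H=P_1\cup P_2\cup P_3$ has exactly three paths from $o$ to $d$. The path $P_1$ contains both chosen links. The path $Q_1$ through $P_3$ contains only $e_1$, and the path $Q_2$ through $P_2$ contains only $e_2$. As in an example of \cite{CKS}, the malicious users can congest both alternatives at once.

Take two users with $r^1=2$ and $r^2=4$, so that $R=6$. We first use monotone costs. Let $T_e(t)=t^6$ on $e_1$ and $e_2$, $T_e=0$ on the rest of $H$, and $T_e=8\cdot6^6$ outside $H$.

A coalition's marginal cost on $e_1$ never exceeds $7\cdot6^6$. Moving its flow to $Q_1$ from a path that leaves $H$ therefore strictly lowers its cost, and so does moving flow from $P_1$ to $Q_1$. Hence every best response uses only $Q_1$ and $Q_2$.

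Let $0<s\le6$. Every $y\in F(6-s)$ has $y_{e_1},y_{e_2}\le6-s$. An even split over $Q_1$ and $Q_2$ thus costs at most $s(6-s/2)^6$, and strictly less unless $y_{e_1}=y_{e_2}=6-s$. These equalities hold when $y$ is sent along $P_1$. Whenever they hold, the even split is the unique best response, by strict convexity. So $v(s)=s(6-s/2)^6$. We record three consequences.

(a) We have $v(2)+v(6)=35624>32768=2v(4)$.

(b) At every maximin profile $(x,y)$ for $s=2$, both chosen links have $y_e=4$ and total flow $f_e=5$. Thus $\ip{y}{T(f)}\ge8\cdot5^6>4L(f)$.

(c) The system optimum sends $3$ units on each of $Q_1$ and $Q_2$, and both paths cost $3^6$. So $V(\cN)$ contains only the PCA, where
\[
\ex_{\{1\}}=3^6-5^6<\ex_{\{2\}}=3^6-4^6.
\]
Now let user 1 send its demand on $Q_1$, and let user 2 send $1+\tau$ on $Q_1$ and $3-\tau$ on $Q_2$. At $\tau=0$ this profile is optimal. The cost $J^2=(1+\tau)(3+\tau)^6+(3-\tau)^7$ has derivative $-4\cdot3^6$ at $\tau=0$. For a small fixed $\tau>0$, the largest excess of this profile is therefore strictly below that of every system-optimal profile.

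Finally, replace each $T_e(t)$ by the regular cost $T_e(t)+\epsilon t$. As $\epsilon\to0$, the function $\Phi$ converges uniformly on feasible flows. Hence $v$ converges, and every limit point of maximin profiles, or of system-optimal profiles, is such a profile for $\epsilon=0$. By compactness, the following strict inequalities persist for all small $\epsilon>0$:
\begin{itemize}
\item $v(2)+v(6)>2v(4)$, so (3) fails.
\item $\ip{y}{T(f)}>4L(f)$ at every maximin profile for $s=2$, so (2) fails.
\item The profile in (c) has a smaller largest excess than every system-optimal profile, so (5) fails.
\end{itemize}
To see that (4) fails, let $\bJ$ be the cost vector of that profile, and subtract $r^i(J^{\cN}-\Jo)/R$ from each $J^i$. No excess increases. The resulting vector sums to $\Jo$, and its largest excess is below that of the PCA, so it lies in $\cB$. Its largest excess is also below that of every vector in $V(\cN)$, so it is not in the core.
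\end{proof}

\section{Examples with different destinations}\label{app:multi}
Here each user may have its own destination, and the definitions are adapted by restricting each user to its own paths. Consider links $(o,a)$ and $(o,b)$ with cost $T(t)=t$, and links $(a,d)$ and $(b,d)$ with cost $0$. All users start at $o$.

First, let user 1 send $2$ units to $a$, and let user 2 send $2$ units to $d$, of which $t$ pass through $a$. The system's cost $(2+t)^2+(2-t)^2$ is minimized only at $t=0$, where user 2 pays $4$. User 1 has a single strategy, and user 2 can pay $7/2$ by choosing $t=1/2$. Thus the core is empty.

Side payments do not restore stability in general, as the following variant of the garbage game of Shapley and Shubik \cite{SS} shows. Let users 1 and 2 send $2$ units to $a$ and $b$ respectively, and let user 3 send $1$ unit to $d$. Then $\Jo=25/2$. The coalition $\{1,2\}$ pays $10$ whatever user 3 does. The coalition $\{1,3\}$ pays $7$ by routing user 3 through $b$, and symmetrically $\{2,3\}$ can secure $7$. Adding the three coalition constraints gives $2J^{\cN}\le24<2\Jo$. Hence every division of the optimal cost charges some coalition more than its maximin cost.

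\end{document}
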